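\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Large orders of the weak disorder expansion for random matrix products near an irrational rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For bounded scalar noise $\xi$, the growth rate of a product of random matrices $A_0+\beta\xi B$ has a convergent expansion $\sum\lambda_n\beta^n$ if $A_0$ has a simple dominant eigenvalue. We study the opposite case for real $2\times2$ matrices: $A_0$ is conjugate to an irrational rotation, $B$ does not commute with $A_0$, and $\xi$ is bounded, centered and not constant. For every such distribution and almost every angle we prove that $\limsup\ln|\lambda_n|/(n\ln n)=3/2$. For a class of symmetric distributions which includes the two-point and the uniform ones, and provided that $B$ changes the angle at first order, we prove that no bound $|\lambda_n|\le C^nn!$ holds at any irrational angle. Thus, with symmetric Bernoulli or box disorder, the Derrida--Gardner series for the inverse localization length and the integrated density of states of the Anderson chain diverge, and are not Borel summable, at every energy $2\cos\pi\theta$ with $\theta$ irrational.
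\end{abstract}
\maketitle

\section{INTRODUCTION}

Localization lengths, densities of states and free energies of disordered chains are all obtained from products of random matrices~\cite{cpv}. Exact solutions are rare, and much of what is known comes from expanding the growth rate $\lambda(\beta)$ in the strength $\beta$ of the disorder. How much such an expansion says about $\lambda$ depends on its large orders. If the disorder is bounded and the unperturbed matrix has a simple dominant eigenvalue, the series converges by a theorem of Ruelle~\cite{ruelle}.

Inside an energy band, however, the unperturbed matrix is conjugate to a rotation by an angle $\pi\theta$. For the Anderson model the leading term was found by Thouless~\cite{thouless} and corrected at the band center by Kappus and Wegner~\cite{kw}. Derrida and Gardner~\cite{dg} made the expansion systematic and predicted anomalies at all rational $\theta$. The anomalies were studied to all orders by Bovier and Klein~\cite{bk}, and rigorous remainder estimates were given in Refs.~\cite{ck,pf,ss}. These works control a fixed number of terms. To our knowledge, the growth of the coefficients at irrational $\theta$ has not been determined.

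Bao, Lu and Lan~\cite{bll} compute the coefficients by iterating a generating function and truncating it to an invariant polynomial. They assume a dominant eigenvalue, and leave open the convergence of their scheme when eigenvalues have equal magnitude. In this paper we treat that case for $2\times2$ matrices with irrational $\theta$ and bounded, centered scalar noise. The scheme still gives an asymptotic series (Proposition~\ref{p:asym}). For almost every $\theta$ its coefficients reach the size $(n!)^{3/2+o(1)}$ and no larger (Theorem~\ref{t:ae}). For symmetric two-point or uniform noise that changes the angle at first order, they exceed every bound $C^nn!$ at \emph{every} irrational $\theta$ (Theorem~\ref{t:all}).

The last statement is the harder one. Each coefficient is a sum of many terms with oscillating phases, and these might cancel at a particular $\theta$. The classical arguments for the divergence of series with small denominators~\cite{siegel,pm} avoid this difficulty by discarding an exceptional set of parameters, as we do in Theorem~\ref{t:ae}. To exclude the cancellation altogether, we show that it is incompatible with the zeros of the characteristic function of the noise.

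Section~\ref{sec:form} sets up the expansion and states the results. Theorem~\ref{t:ae} is proved in section~\ref{sec:dir} and Theorem~\ref{t:all} in section~\ref{sec:all}. Section~\ref{sec:and} applies them to the Anderson model, and section~\ref{sec:dis} lists what remains open.

\section{Formulation in terms of the generating function}
\label{sec:form}

We first recall the generating function of Ref.~\cite{bll} in coordinates adapted to a rotation. We then write the invariant polynomial scheme as a symmetric linear system.

\subsection{Generating function for a perturbed rotation}

Let $A=A_0+\beta\xi B$, where $A_0$ and $B$ are real $2\times2$ matrices that do not commute and $A_0$ has the eigenvalues $e^{\mp i\pi\theta}$ with $\theta$ irrational. Throughout, $\xi$ is a bounded real random variable with mean $0$ and variance $1$. The growth rate is $\lambda(\beta)=\lim N^{-1}\E\ln\|A_N\cdots A_1\|$, where the factors are independent copies of $A$.

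In a basis of two conjugate eigenvectors of $A_0$, the matrix $BA_0^{-1}$ has conjugate diagonal entries and nonzero conjugate off-diagonal entries. After adjusting the phase of the basis and rescaling $\beta$, we have
\begin{equation}
A=e^{-i\pi\theta}\begin{pmatrix}1+a\mu&-i\mu\\ i\mu&1+\bar a\mu\end{pmatrix}
\begin{pmatrix}1&0\\0&q\end{pmatrix},\qquad \mu=\beta\xi,\quad q=e^{2\pi i\theta},
\label{eq:model}
\end{equation}
with $a\in\mathbb C$. We put $\alpha=-2\im a$. This number is nonzero exactly when the arguments of the eigenvalues of $A$ change at first order in $\mu$.

The matrix $A$ maps $(1,z)^t$ to $e^{-i\pi\theta}(1+a\mu-i\mu qz)\,(1,g(qz))^t$, where
\[
g(z)=\frac{i\mu+(1+\bar a\mu)z}{1+a\mu-i\mu z}=\gamma+\frac{\kappa z}{1-\gamma z},\qquad
\gamma=\frac{i\mu}{1+a\mu},\quad \kappa=\frac{1+\bar a\mu}{1+a\mu}+\gamma^2 .
\]
Up to a transposition, the generating functions of Ref.~\cite{bll} are $f_N=T^Nf_0$, with
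\[
(Tf)(z)=\E f(g(qz)),\qquad f_0(z)=\E\ln(1+a\mu-i\mu qz).
\]

From now on $\beta$ may be complex. We write $[\beta^k]F$ for a Taylor or Laurent coefficient and $x^+$ for $\max(x,0)$. The norm of a vector is its $\ell^1$ norm and that of a matrix is its largest column sum. Hence all minors of an $n\times n$ matrix of bounded norm are at most $C^n$. The positive constants $C,c$ may change from line to line and depend on $a$ and the distribution of $\xi$. Finally,
\[
\eta_j=q^{-j}-1,\qquad \chi(s)=\E e^{is\xi},\qquad \ell(s)=\ln\chi(s)=\sum_{k\ge2}\ell_ks^k .
\]
The entire function $\chi$ has exponential type and is not an exponential, so it has zeros. Hadamard's factorization gives
\begin{equation}
\ell_k=-\frac1k\sum_{\chi(s)=0}s^{-k}\qquad(k\ge2).
\label{eq:had}
\end{equation}

\subsection{Symmetric form of the invariant polynomial scheme}

In the basis $p_j(z)=z^j/\sqrt j$, $j\ge1$, the binomial theorem gives $\E p_l(g(z))=v_l+\sum_jD_{jl}p_j(z)$, where
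\begin{equation}
v_l=\frac{\E\gamma^l}{\sqrt l},\qquad
D_{jl}=\E\sum_{k=1}^{\min(j,l)}\frac{k}{\sqrt{jl}}\binom jk\binom lk\kappa^k\gamma^{j+l-2k}.
\label{eq:D}
\end{equation}
The matrix $D$ is symmetric, and the same vector $v$ appears in $f_0=\E\ln(1+a\mu)-\sum_jq^jv_jp_j$. We set $D_{j0}=v_j$ and
\[
H(z,y)=\chi\big(y(z+\alpha+1/z)\big)=\sum_{d\in\mathbb Z}H_d(y)z^d .
\]

\begin{lemma}\label{l:D}
There is $r_0>0$ such that, for $n|\beta|\le r_0$,
\begin{align}
|D_{jl}|&\le C\binom jl(C|\beta|)^{j-l} &&(0\le l\le j\le n,\ j\ge1),\label{eq:D1}\\
|D_{jl}-H_{j-l}(\beta l)|&\le Cl|\beta|^2\,2^{-|j-l|} &&(1\le j,l\le n).\label{eq:D2}
\end{align}
\end{lemma}

\begin{proof}
For Eq.~(\ref{eq:D1}), put $k=l-m$ in Eq.~(\ref{eq:D}) and use $\binom j{l-m}\binom lm\le\binom jl(l^m/m!)^2$, $|\gamma|\le C|\beta|$ and $|\kappa|\le1+C|\beta|$. On $1/3\le|z|\le3$ we have $g(z)/z=\exp[i\mu(z+\alpha+1/z)+O(\mu^2)]$, and so $\E(g(z)/z)^l=H(z,\beta l)+O(l|\beta|^2)$. The coefficient of $z^{j-l}$ on the left is $\sqrt{l/j}\,D_{jl}$. Equation~(\ref{eq:D2}) follows from Cauchy's estimate, because $H=1+O(|y|^2)$ and $|\sqrt{j/l}-1|\le|j-l|/l$.
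\end{proof}

Restrict all indices to $1,\dots,n$ and define
\begin{equation}
K_n=\diag(q^{-j})-D,\qquad x=K_n^{-1}v,\qquad \Lambda_n=\E\ln(1+a\mu)-v^tK_n^{-1}v .
\label{eq:Kn}
\end{equation}
Put $V=D-I$. Since $\E\xi=0$, we have $\|v\|\le C|\beta|^2$, and Eq.~(\ref{eq:D2}) gives $\|V\|\le Cn^2|\beta|^2$. Therefore $x$ and $\Lambda_n$ are holomorphic and bounded by $C$ for
\begin{equation}
|\beta|\le\rho_n=c\sqrt{\Delta_n}/n,\qquad \Delta_n=\min(1,|\eta_1|,\dots,|\eta_n|).
\label{eq:rho}
\end{equation}
The Neumann series is a sum over paths,
\begin{equation}
v^tK_n^{-1}v=\sum v_{j_0}\frac1{\eta_{j_0}}V_{j_0j_1}\frac1{\eta_{j_1}}\cdots V_{j_{p-1}j_p}\frac1{\eta_{j_p}}v_{j_p},
\label{eq:path}
\end{equation}
in which $v_j=O(\beta^j)$ and $V_{jl}=O(\beta^{\max(2,|j-l|)})$. A path through $j$ is $O(\beta^{2j})$. Hence there is a formal series
\[
\Lambda=\sum_nc_n\beta^n\qquad\text{with}\qquad\Lambda_n=\Lambda+O(\beta^{2n+2}).
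\]
Likewise $x_j=O(\beta^j)$ agrees with a formal limit up to $O(\beta^{2n+2-j})$. Each $c_n$ is a rational function of $q$, and Cauchy's estimate gives, also for complex $\theta$,
\begin{equation}
|c_n|\le C\rho_n^{-n}.
\label{eq:upper}
\end{equation}
The next statement is a quantitative form of the usual telescoping argument~\cite{pf,ss}.

\begin{proposition}\label{p:asym}
For irrational $\theta$ and real $\beta$ with $|\beta|\le\rho_n/2$,
\[
\Big|\lambda(\beta)-\sum_{k\le n}(\re c_k)\beta^k\Big|\le C(|\beta|/\rho_n)^{n+1}.
\]
The same bound holds for the shift of the mean rotation angle, with $\im c_k$ in place of $\re c_k$.
\end{proposition}

\begin{proof}
Let $u=\sum_{j\le n}x_jp_j$ and $R=f_0+u-Tu-\Lambda_n$. By Eq.~(\ref{eq:Kn}), $R$ contains only powers $z^j$ with $j>n$, and their coefficients are $O(\beta^j)$. It is bounded for $|z|\le1$ and $|\beta|\le\rho_n$, so $|R|\le C(|\beta|/\rho_n)^{n+1}$ by the Schwarz lemma. For real $\beta$ the map $g$ preserves the unit disc, whence
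\[
\Big|\frac1N\sum_{k<N}f_k(0)-\Lambda_n\Big|\le\sup_{|z|\le1}|R|+\frac CN .
\]
The sum is the mean logarithm of the upper left entry of $e^{i\pi N\theta}A_N\cdots A_1$, with its argument followed continuously. This entry is comparable to the norm, since the product has the form $\left(\begin{smallmatrix}P&\bar Q\\Q&\bar P\end{smallmatrix}\right)$ with $|Q|<|P|$. Let $N\to\infty$ and estimate the Taylor remainder of $\Lambda_n$.
\end{proof}

\subsection{Statement of the results}

\begin{theorem}\label{t:ae}
In Eq.~(\ref{eq:model}), fix any $a\in\mathbb C$ and any bounded distribution of $\xi$ with mean $0$ and variance $1$. For Lebesgue almost every $\theta$,
\[
\limsup_{n\to\infty}\frac{\ln|\re c_n|}{n\ln n}=\limsup_{n\to\infty}\frac{\ln|\im c_n|}{n\ln n}=\frac32 .
\]
\end{theorem}

\begin{theorem}\label{t:all}
Suppose in addition that $\alpha\ne0$, that $\xi$ is symmetric, and that the zeros of $\chi$ of least modulus are two simple real zeros $\pm\zeta$, $\zeta>0$. Then for every irrational $\theta$,
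\[
\limsup_{n\to\infty}\Big|\frac{\re c_n}{n!}\Big|^{1/n}=\limsup_{n\to\infty}\Big|\frac{\im c_n}{n!}\Big|^{1/n}=\infty .
\]
\end{theorem}

The assumptions on $\xi$ hold for $\xi=\pm1$ with equal probabilities, where $\chi(s)=\cos s$, and for the uniform distribution, where $\chi(s)=\sin(\sqrt3s)/(\sqrt3s)$. Whenever the conclusion of either theorem holds, $\lambda$ is not analytic at $\beta=0$, and even the Borel transform of its expansion has radius of convergence zero.

\section{Direct expansion near a resonance}
\label{sec:dir}

The leading pole of $c_n$ at a root of unity can be computed exactly. This is enough to prove Theorem~\ref{t:ae}.

\subsection{The leading pole}

\begin{lemma}\label{l:pole}
Let $\omega$ be a primitive $k$th root of unity, $k\ge3$. All limits below are taken as $q\to\omega$.

(a) The limit $b_k=\lim\eta_k[\beta^k]x_k$ exists, and $|b_k|=k!\,|\ell_k|/\sqrt k$.

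(b) If $\xi$ is symmetric and $k$ is odd, $\lim\eta_k[\beta^{k+1}]x_k$ exists and has modulus at least $|\alpha|\,k!\,|\ell_{k+1}|$.

(c) For $n=2k+2m$ with $m\ge0$, we have $\lim\eta_k^{m+1}c_n=-b_k^2d_k^m$, where
\begin{equation}
d_k=[\beta^2]D_{kk}=-(1+\alpha^2/2)k^2+O(k).
\label{eq:dk}
\end{equation}
\end{lemma}

\begin{proof}
The linear functional with $\langle1\rangle=1$ and $\langle p_j\rangle=q^{-j}x_j$ is formally invariant under $T$. Put $G(s)=\langle e^{sz/\beta}\rangle$, a formal series in $s$ and $\beta$. Counting $z$ as of order $\beta$, we have $g(z)/\beta=i\xi-ia\beta\xi^2+(1+i\alpha\beta\xi)z/\beta+O(\beta^2)$. Invariance then gives
\[
G(s)=\chi(s)G(qs)+\beta\big[ias\chi''(s)G(qs)+\alpha\chi'(s)\,qs\,G'(qs)\big]+O(\beta^2).
\]
Write $G=G_0\,(1+\beta G_1+\cdots)$. At order zero,
\begin{equation}
G_0(s)=\chi(s)G_0(qs),\qquad \ln G_0(s)=\sum_{j\ge2}\frac{\ell_js^j}{1-q^j},
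\label{eq:G0}
\end{equation}
which proves (a). At first order, using $\chi''/\chi=\ell''+\ell'^2$,
\[
(1-q^k)[s^k]G_1=ia\,k(k+1)\ell_{k+1}+\sum_{\substack{j+l=k+1\\ j,l\ge2}}jl\,\ell_j\ell_l\Big(ia+\frac{\alpha q^j}{1-q^j}\Big).
\]
For symmetric $\xi$ the $\ell_j$ are real. The last bracket is purely imaginary when $|q|=1$, so the right side has real part $\frac\alpha2k(k+1)\ell_{k+1}$. For odd $k$ we have $\ell_k=0$, and $[s^k]G_1$ is the only source of a pole at $\omega$ in $[s^k]G_0G_1$. This proves (b).

A path in Eq.~(\ref{eq:path}) which visits multiples of $k$ on $m+1$ occasions has order at least $2k+2m$ in $\beta$. Since $k\ge3$, equality forces it to climb to $k$ at cost $\beta^k$, to make $m$ steps $V_{kk}$, and to descend at cost $\beta^k$. Summing over these paths gives (c). Equation~(\ref{eq:dk}) follows from Eq.~(\ref{eq:D2}).
\end{proof}

\subsection{Proof of Theorem~\ref{t:ae}}

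For almost every $\theta$ and every $\epsilon>0$, the Borel--Cantelli lemma gives $\Delta_n\ge n^{-1-\epsilon}$ for large $n$. By Eq.~(\ref{eq:upper}), both upper limits are at most $3/2$. We prove the reverse inequality for the real part. The proof for the imaginary part is the same.

By Eq.~(\ref{eq:had}), $|\ell_k|\ge c^k$ on a set $\mathcal K$ of integers with bounded gaps. Indeed, it suffices to take the large $k$ for which $\re(s/|s|)^k>1/2$ at all the zeros $s$ of least modulus. Fix an integer $M\ge1$, and take a reduced fraction $\theta_0=p/k$ with $k\in\mathcal K$ large. For $n=2k+2m$, Lemma~\ref{l:pole} gives
\[
\lim_{\theta\to\theta_0}(\theta-\theta_0)^{m+1}c_n=-b_k^2d_k^m/(-2\pi ik)^{m+1}.
\]
Increasing $m$ by one turns this number through nearly a right angle. Choose $m\in\{Mk,Mk+1\}$ so that the absolute value of its real part is at least half its modulus.

The function $F(\theta)=(\theta-\theta_0)^{m+1}\re c_n(\theta)$ extends holomorphically from the real axis to the disc $|\theta-\theta_0|\le R=c/(Mk^2)$. On the boundary of this disc $\Delta_n\ge c_M/k$. Equation~(\ref{eq:upper}) and the limit above give
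\[
\max|F|\le R^{m+1}C_M^k\,k^{3n/2},\qquad
|F(\theta_0)|\ge R^{m+1}c_M^k\,k^{2k+3m}=R^{m+1}c_M^k\,k^{3n/2-k}.
\]
We now use Cartan's minimum modulus theorem~\cite{levin}: if $|F|\le e^\Theta|F(\theta_0)|$ on the disc, then $|F|\ge e^{-C_0\Theta}|F(\theta_0)|$ on at least half of the real interval $|\theta-\theta_0|\le R/6$, where $C_0$ is absolute. On that set, for large $k$,
\begin{equation}
\frac{\ln|\re c_n|}{n\ln n}\ge\frac32-\frac{1+C_0}{M}.
\label{eq:lower}
\end{equation}

An interval $\mathcal I$ contains $(1+o(1))\phi(k)|\mathcal I|$ reduced fractions with denominator $k$, where $\phi$ is Euler's function. Since $\sum_{N\le k\le2N}1/\phi(k)$ is bounded, the Cauchy--Schwarz inequality shows that the sum of $\phi(k)$ over $\mathcal K\cap[N,2N]$ is at least $cN^2$. The intervals around these fractions are disjoint. So for every large $N$, Eq.~(\ref{eq:lower}) holds for some $n\ge N$ on a subset of $\mathcal I$ of measure at least $c_M|\mathcal I|$. The set where it holds infinitely often therefore fills a proportion at least $c_M$ of every interval, and has full measure by Lebesgue's density theorem. Letting $M\to\infty$ completes the proof.\qed

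\section{Analysis based on the poles of the truncated scheme}
\label{sec:all}

In this section we prove Theorem~\ref{t:all}. Under its assumptions $v$ and $D$ are even in $\beta$, and $\ell_k\sim-2\zeta^{-k}/k$ for even $k$. Fix an irrational $\theta$ and suppose that
\begin{equation}
|\re c_k|\le C^kk!\qquad\text{for all }k.
\label{eq:hyp}
\end{equation}
Constants may now depend on $\theta$ and on this bound. Write $F^*(\beta)=\overline{F(\bar\beta)}$, and let $\Pi_n$ be the partial sum of $\Lambda+\Lambda^*$ up to order $n$. For the imaginary part one uses $-i(\Lambda-\Lambda^*)$ instead, with no other change.

The plan is as follows. The truncations of $\Lambda$ have many poles, and Eq.~(\ref{eq:hyp}) forces their residues to be extremely small. Because $D$ is symmetric, each residue is a square, and this passes the smallness from $\Lambda$ to the vector $x$. It makes $x_j$ decay too quickly for most directions of $\beta$, which contradicts the mean value inequality at $\beta=0$. We first dispose of the angles for which a single pole is enough.

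\subsection{Angles extremely close to rationals}

Suppose that $\inf_k|\eta_k|^{1/k}=0$. Then there are reduced fractions $p/k$ with $k\to\infty$ and $|\theta-p/k|^{1/k}\to0$. Take $N=2k-1$, and let $K'$ be $K_N$ with row and column $k$ removed. We have $|\eta_j|\ge1/k$ for the remaining indices, so $\|K'^{-1}\|\le2k$ for $|\beta|\le\rho=ck^{-3/2}$. The Schur complement formula gives
\[
\Lambda_N=\Lambda'-\frac{b^2}{\eta_k-\Sigma},\qquad x_k=\frac b{\eta_k-\Sigma},
\]
where $\Lambda'$, $b=v_k+V_{k\cdot}K'^{-1}v$ and $\Sigma=V_{kk}+V_{k\cdot}K'^{-1}V_{\cdot k}$ are holomorphic and bounded on this disc. Since $\Sigma=d_k\beta^2+O(|\beta/\rho|^3)$, the denominator has a zero $\beta_k$ with $\beta_k^2\sim\eta_k/d_k$. In particular $|\beta_k|^{1/k}\to0$. At this point $(\eta_k-\Sigma)^*\sim-2\eta_k$, because $\bar\eta_k\sim-\eta_k$ and $\bar d_k\sim d_k$.

By Eq.~(\ref{eq:hyp}), the function $(\eta_k-\Sigma)(\eta_k-\Sigma)^*(\Lambda_N+\Lambda_N^*-\Pi_{4k})$ is holomorphic and bounded on $|\beta|\le\rho$. It vanishes to order $4k$ at the origin. The Schwarz lemma gives
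\begin{equation}
|\beta_k\,b(\beta_k)|^2\le C|\beta_k/\rho|^{4k}.
\label{eq:liou}
\end{equation}

On the other hand, $b\det K'=(\adj(K_N)v)_k$ is bounded by $C^k$ for $|\beta|\le r_0/N$ and all $|q|=1$. Its expansion starts at $\beta^{k'}$, where $k'$ is the even one of $k$ and $k+1$. The coefficient of $\beta^{k'}$ is a polynomial in $1/q$ of degree at most $2k^2$, bounded by $C^kk!$ on the unit circle. At $q=e^{2\pi ip/k}$ we have $|\det K'(0)|=k^2$, so by Lemma~\ref{l:pole}(a,b) the coefficient has modulus at least $c^kk!$. By Bernstein's inequality for the derivative of a polynomial, the same holds at our $q$. Since $|\beta_k|^{1/k}\to0$, Cauchy's estimate shows that this term dominates at $\beta_k$. Thus $|b(\beta_k)|\ge c^k|\beta_k|^{k+1}$. With Eq.~(\ref{eq:liou}) this gives $|\beta_k|\ge k^{-C}$, a contradiction.

For the rest of the section we may therefore assume that
\begin{equation}
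|\eta_k|\ge c^k\qquad(k\ge1).
\label{eq:dio}
\end{equation}

\subsection{Two estimates for slowly varying matrices}

\begin{lemma}\label{l:slow}
Consider a sequence of matrices $L=(\delta_{jl}-X_{jl})$, $1\le j\le n$, $0\le l\le n$, with $|X_{jl}|\le C^{1+|j-l|}/|j-l|!$. Let $h_t(z)$ be continuous on $[0,1]\times\{|z|=1\}$, and suppose that $q^{-j}X_{j,j-d}\to[z^d]h_t$ for each $d$ whenever $j/n\to t\in(0,1)$. Let $M(t)$ be the mean of $\ln|h_t|$ on the unit circle.

(a) The product of the $n-1$ largest singular values of $L$ is at most $\exp[n\int_0^1M(t)^+dt+o(n)]$. So is every $n\times n$ minor.

(b) Suppose that for $0<t<1$ the function $h_t$ has no zero on the circle and $M(t)>0$. Then for each $\delta>0$ and large $n$, a nonzero solution of $Lu=0$ can attain $\max|u_j|$ only at $j<\delta n$ or $j>(1-\delta)n$.
\end{lemma}

\begin{proof}
On sequences indexed by $\mathbb Z$, put $(Su)_j=u_{j-1}$, $(Qu)_j=q^ju_j$ and $X_t=Qh_t(S)$. Then
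\[
X_t^k=Q^kh_t^{(k)}(S),\qquad h_t^{(k)}(z)=\prod_{m=0}^{k-1}h_t(q^{-m}z).
\]
Let $\tr$ be the trace per site, so that $\tr Q^kS^d=0$ unless $k=d=0$.

(a) Put $L_t=1-X_t$. Weyl's equidistribution theorem gives $n^{-1}\mathrm{Tr}f(LL^\dagger)\to\int_0^1\tr f(L_tL_t^\dagger)\,dt$ for polynomials $f$, and hence for continuous $f$. Take $f(x)=\frac12\ln(x+\epsilon^2)$. The product in question is at most $\epsilon^{-1}\exp\mathrm{Tr}f(LL^\dagger)$. By monotone convergence as $\epsilon\to0$, it suffices to show that $\tr\ln|L_t|\le M(t)^+$.

This inequality is known~\cite{den}, and here is a short proof. The function $w\mapsto\tr\ln|1-wX_t|$ is subharmonic, as it is for any element of a finite von Neumann algebra~\cite{brown}. It depends only on $|w|$, since multiplying $Q$ by a phase preserves the trace. It is therefore convex in $\ln|w|$, and its growth at infinity shows that its slope is at most one. By equidistribution $\sup|h_t^{(k)}|\le e^{kM(t)+o(k)}$, so the power series of the logarithm shows that the function vanishes for $|w|<e^{-M(t)}$. Its value at $w=1$ is thus at most $M(t)^+$. The statement on minors follows because all singular values are bounded.

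(b) Otherwise, normalize $u$, translate the maximum to the origin and pass to a subsequence. This yields a nonzero $u\in\ell^\infty(\mathbb Z)$ with $u=\omega X_tu$, where $|\omega|=1$ and $0<t<1$. But $1/h_t^{(k)}$ and its derivative are at most $e^{-kM(t)+o(k)}$ on the circle, so the $\ell^1$ norm of its Fourier coefficients tends to zero. Hence $X_t^{-k}\to0$ on $\ell^\infty$, a contradiction.
\end{proof}

\subsection{The weighted equations}

We now conjugate the equations by a weight, as in the method of Combes and Thomas~\cite{ct}. This moves the circle on which $H$ is evaluated. We move it past a zero of $H$, in the spirit of Herman~\cite{herman}.

Let $\beta=y/n$ with $y\ne0$ small, and let $\tau$ be a continuous real function on $[0,1]$. It will serve to control the upper end of the truncation. On the indices $1,\dots,n$ put
\[
K=\diag(q^{-j}e^{-\tau(j/n)})-D,\qquad P=\diag(q^je^{\tau(j/n)})D .
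\]
Let $Kx=v$ and $x_0=1$, and define, for $0\le j\le n$,
\[
w_j=\frac{(\zeta/\beta)^j}{j!},\qquad u_j=w_jx_j,\qquad Y_j=u_j\det(I-P).
\]
The $Y_j$ are holomorphic for $n|\beta|\le r_0$, including at $\beta=0$.

Given a real $C^1$ function $\varphi$ with $\varphi(0)=0$, write $Kx=v$ in the unknowns $e^{-n\varphi(j/n)}u_j$. It becomes a homogeneous system whose matrix $L$ has
\[
X_{jl}=q^je^{\tau(j/n)}D_{jl}\,\frac{w_je^{-n\varphi(j/n)}}{w_le^{-n\varphi(l/n)}} .
\]
By Cramer's rule the $n\times n$ minors of $L$ are $\pm e^{-n\varphi(j/n)}Y_j$. By Lemma~\ref{l:D}, Lemma~\ref{l:slow} applies with
\[
h_t(z)=e^{\tau(t)}\chi(s+\alpha ty+t^2y^2/s),\qquad s=\zeta e^{-\varphi'(t)}z .
\]
It applies equally along a sequence $y_n\to y$, so the error terms $o(n)$ below are locally uniform in $y\ne0$.

Let $\Omega(y)$ be the mean of $\ln H(z,y)$ over $|z|=1$, that is,
\begin{equation}
\Omega(y)=\sum_k\ell_ky^k\int_0^{2\pi}(2\cos\vartheta+\alpha)^k\frac{d\vartheta}{2\pi}=-(1+\alpha^2/2)y^2+O(y^4).
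\label{eq:Omega}
\end{equation}
It is even and has real coefficients. For small $y$, the function $\chi(s+\alpha y+y^2/s)$ has exactly two zeros in $|y|\le|s|\le\zeta e^c$, namely $\pm\zeta-\alpha y+O(y^2)$. We write their moduli as $\zeta e^{-\Gamma_1(y)}$ and $\zeta e^{\Gamma_2(y)}$, where the $\Gamma_i$ are harmonic and
\begin{equation}
\Gamma_i(y)=\alpha_0\re y+O(|y|^2),\qquad\alpha_0=|\alpha|/\zeta>0 .
\label{eq:Gamma}
\end{equation}
For $-c\le\varphi'\le1$, Jensen's formula gives
\begin{equation}
M(t)=M_0(t)+\big(\Gamma_1(ty)-\varphi'(t)\big)^++\big(-\Gamma_2(ty)-\varphi'(t)\big)^+,\qquad
M_0(t)=\tau(t)+\re\Omega(ty).
\label{eq:M}
\end{equation}

The final contradiction concerns the holomorphic functions
\[
F_j(\beta)=w_j\big(\adj(K_{2j})v\big)_j ,
\]
formed with the original matrix of Eq.~(\ref{eq:Kn}). Up to a phase, $F_j$ is $Y_j$ for $n=2j$ and $\tau=0$. Note that $|F_j|$ is even in $\beta$. Lemma~\ref{l:slow}(a), with $\varphi'=0$ and with $\varphi'=\ln2$, gives
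\begin{equation}
\ln|F_j(\beta)|\le Cj\,|j\beta|+o(j),\qquad \ln|\det K_{2j}(\beta)|\le Cj\,|j\beta|^2+o(j),
\label{eq:crude}
\end{equation}
when $j\beta$ is small and bounded away from zero.

\begin{lemma}\label{l:zero}
$\limsup_{j\to\infty}j^{-1}\ln|F_j(0)|\ge0$.
\end{lemma}

\begin{proof}
At $\beta=0$ we have $|u_j|=\zeta^j|[s^j]G_0|/\sqrt j$ and $|F_j(0)|=|u_j|\prod_{m\le2j}|\eta_m|$. The radius of convergence of $G_0$ is at most $\zeta$. Otherwise Eq.~(\ref{eq:G0}) would make $G_0$ vanish at all the points $q^{-m}\zeta$, $m\ge0$, and hence identically. Thus $e^{\epsilon j}|u_j|$ is unbounded for each $\epsilon>0$.

The sequence $e^{\epsilon j}u_j$ solves a triangular system with $X_{jl}=q^j\sqrt{l/j}\,[z^{j-l}]\chi(\zeta e^\epsilon z)$ for $l\ge1$. For small $\epsilon$, Lemma~\ref{l:slow}(b) applies to every initial segment, with $h_t(z)=\chi(\zeta e^\epsilon z)$ and $M=2\epsilon$. Let $j$ maximize $e^{\epsilon j}|u_j|$ on $[0,J]$. Then $j\to\infty$ with $J$, and $|u_j|\ge e^{-\epsilon j}$. Moreover $j>J/2$ for large $J$, since otherwise the maximum on $[0,2j]$ would lie at the midpoint.

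Take $J=\lfloor(k-1)/2\rfloor$, where $k$ runs through the continued fraction denominators of $\theta$. The points $q^m$, $0\le m\le2j$, are equidistributed and are separated by $c/j$. Hence $j^{-1}\sum_{m=1}^{2j}\ln|\eta_m|\to0$. The upper limit is therefore at least $-\epsilon$.
\end{proof}

\subsection{Poles and residues}

We shall choose first a small angle $\delta_0$, then a small radius $r$, and finally let $n\to\infty$. The variable $y=n\beta$ lies in the annulus $\mathcal A=\{r/2<|y|<2r\}$. Constants that may depend on $r$ or $\delta_0$ are written $C_r,c_r$.

By Eq.~(\ref{eq:Omega}), the coefficient of $y^{4k}$ in $\Omega$ is nonzero for large $k$. So $\re\Omega$ does not vanish identically on the ray $\arg y=\pi/4$. By the implicit function theorem, near $(\rho,\vartheta)=(0,\pi/4)$ the function $\rho^{-2}\re\Omega(\rho e^{i\vartheta})$ equals $\vartheta-\vartheta_0(\rho)$ times a positive function, where $\vartheta_0$ is real analytic and not constant. In particular $\vartheta_0'(\rho)\ne0$ for small $\rho>0$.

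Let $\mathcal U$ be a small closed disc centered at $re^{i\vartheta_0(r/8)}$. For $y\in\mathcal U$, the function $\re\Omega(ty)$ has exactly one zero $t_*(y)$ in $0<t\le1$. It lies in $(1/9,1/7)$ and is Lipschitz in $y$. We take
\[
\tau(t)=\pm r^{3/2}(t-1/2)^+,
\]
with the sign that $\re\Omega(ty)$ has for $y\in\mathcal U$ and $t>t_*$. For $t=l/n$ put
\[
\nu_l(y)=q^l\exp[\Omega(ty)+\tau(t)].
\]
Then $\nu_l^*=q^{-2l}\nu_l$. Looking only at the modulus of $\nu_l$, we find
\begin{align}
|1-\nu_l|,\ |1-\nu_l^*|&\ge c_rt^2|t-t_*(y)| &&(y\in\mathcal U),\label{eq:gap1}\\
|1-\nu_l|,\ |1-\nu_l^*|&\ge r^{3/2}/10 &&(y\in\mathcal A,\ l\ge3n/4).\label{eq:gap2}
\end{align}

\begin{lemma}\label{l:nf}
For $y\in\mathcal A$ we have $I-P=W[\diag(1-\nu_l)-\mathcal E]W^{-1}$. Here $W$ and $\mathcal E$ are holomorphic in $y$, $\|W-I\|\le Cr^2$, and column $l$ of $\mathcal E$ has norm at most
\[
\varepsilon_l=C(l/n^2+r^22^{l-n}).
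\]
\end{lemma}

\begin{proof}
Write $\ln H(z,y)=\Omega(y)+\sum_{d\ne0}a_d(y)z^d$, so that $|a_d(y)|\le C(C|y|)^{\max(2,|d|)}$. By Eq.~(\ref{eq:dio}), the function $\Phi(z,y)=\exp\sum_{d\ne0}a_d(y)z^d/\eta_d$ is holomorphic and equals $1+O(|y|^2)$ for small $y$ and $1/3\le|z|\le3$. It satisfies $H(qz,y)\Phi(qz,y)=e^{\Omega(y)}\Phi(z,y)$. Put $W_{jl}=[z^{j-l}]\Phi(z,\beta l)$. The entry
\[
(PW)_{jl}=q^je^{\tau(j/n)}\sum_{m=1}^nD_{jm}W_{ml}
\]
becomes exactly $\nu_lW_{jl}$ after three changes. We give the cost of each, summed over $j$. Replacing $D_{jm}$ by $H_{j-m}(\beta l)$ costs $O(l|\beta|^2)$, by Eq.~(\ref{eq:D2}) and $\partial_yH=O(|y|)$. Extending the sum to all integers $m$ costs $O(|\beta l|^2(2^{-l}+2^{l-n}))$. Replacing $\tau(j/n)$ by $\tau(l/n)$ costs $O(|\beta l|^2/n)$. Multiplication by $W^{-1}$ finishes the proof.
\end{proof}

For a matrix that is strictly diagonally dominant by columns, Ostrowski's inequality~\cite{ostr} states that $|\det(m_{jl})|\ge\prod_l(|m_{ll}|-\sum_{j\ne l}|m_{jl}|)$. So if $|1-\nu_l|\ge2\varepsilon_l$ for all $l$, then
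\begin{equation}
|\det(I-P)|\ge\prod_l(|1-\nu_l|-\varepsilon_l).
\label{eq:ostr}
\end{equation}

\begin{lemma}\label{l:det}
There are sets $\mathcal G_n\subset\mathcal A$, with the area of $\mathcal A\setminus\mathcal G_n$ tending to zero, on which
$\ln|Y_0|\ge n\int_0^1M_0(t)^+dt-o(n)$.
\end{lemma}

\begin{proof}
The function $\Omega(ty)/t^2$ is univalent in $y^2$, with derivative bounded below. Hence
\begin{equation}
\operatorname{area}\{y\in\mathcal A:|1-\nu_l|\le\epsilon\}\le C_r\epsilon^2(n/l)^4 .
\label{eq:area}
\end{equation}
The inequality $|1-\nu_l|\ge2\varepsilon_l$ therefore fails on an area at most $C_r/l^2$ if $l<3n/4$. It always holds for $l\ge3n/4$ by Eq.~(\ref{eq:gap2}), and for fixed $l$ and large $n$ because $\nu_l\to q^l$. So Eq.~(\ref{eq:ostr}) applies outside an area $o(1)$.

Replace each factor in Eq.~(\ref{eq:ostr}) by its maximum with $\epsilon$. By Weyl's theorem and Jensen's formula, the logarithm of the new product is at least $n\int M_0^+-o(n)$. The replacement changes the logarithm by at most $\sum_l\ln^+(2\epsilon/|1-\nu_l|)$. By Eq.~(\ref{eq:area}), the integral of this sum over $\mathcal A$, divided by $n$, tends to zero with $\epsilon$ uniformly in $n$. Markov's inequality gives the result.
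\end{proof}

The next lemma is where Eq.~(\ref{eq:hyp}) is used.

\begin{lemma}\label{l:many}
If $r$ is small, there are at least $c_rn$ indices $l$ with the following property. At some point $y_l'\in\mathcal U$ with $|t_*(y_l')-l/n|\le C_r/n$, the smallest singular value of $L$, formed with $\varphi=0$, is at most $e^{-n}$.
\end{lemma}

\begin{proof}
\emph{Isolating the poles.} The pairs $(t,\vartheta)\in(1/9,1/7)\times\mathbb R$ for which $\Omega(ty)=-i\vartheta$ has a solution $y$ in the interior of $\mathcal U$ form a nonempty open set. By Weyl's theorem, for at least $c_rn$ indices $l$ there is a point $y_l$, in a fixed compact part of that interior, with $\nu_l(y_l)=1$. Necessarily $t_*(y_l)=l/n$. Let $\mathcal U_l$ be the disc $|y-y_l|\le C_r/n$, with $C_r$ so large that $|1-\nu_l|\ge2\varepsilon_l$ on its boundary.

By Eqs.~(\ref{eq:gap1}) and (\ref{eq:gap2}) there is $J$, independent of $n$, such that $|1-\nu_j|$ and $|1-\nu_j^*|$ are at least $2\varepsilon_j$ on $\mathcal U_l$ whenever $j\ge J$ and $|j-l|\ge J$. The same is true for $j<J$, since $\nu_j\to q^j$. For $|j-l|<J$ we have
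\[
\nu_j=q^{j-l}+o(1),\qquad \nu_j^*=q^{l-j}q^{-2l}+o(1).
\]
Discard those $l$ for which $q^{2l}$ is within a small fixed distance of some $q^d$ with $|d|<J$. At least half of the indices remain. For these, on $\mathcal U_l$, we have $|1-\nu_j^*|\ge2\varepsilon_j$ for all $j$ and $|1-\nu_j|\ge2\varepsilon_j$ for all $j\ne l$.

Deforming $\mathcal E$ linearly to zero, we see from the argument principle that $\det K$ has exactly one zero $y_l'$ in $\mathcal U_l$, and that it is simple. Moreover,
\begin{equation}
|\det K|\ge3^{-n}\ \text{on }\partial\mathcal U_l,\qquad |\det K^*|\ge3^{-n}\ \text{on }\mathcal U_l .
\label{eq:3n}
\end{equation}
To see this, note that Eq.~(\ref{eq:gap1}) and $\varepsilon_j\ge cn^{-2}$ make $\ln|1-\nu_j|$ uniformly integrable as a function of $j/n$. Weyl's theorem then gives $\prod_j|1-\nu_j|\ge e^{-o(n)}$, and Eq.~(\ref{eq:ostr}) applies. The argument for $K^*$ is the same.

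\emph{The null vector.} At $y_l'$ let $K\psi=0$ with $\|\psi\|=1$, and put $\psi'=W^{-1}\psi$. Lemma~\ref{l:nf} gives $\sum_j|1-\nu_j||\psi_j'|\le\sum_j\varepsilon_j|\psi_j'|$, and so
\[
\sum_{j\ne l}|1-\nu_j||\psi_j'|\le2\varepsilon_l|\psi_l'| .
\]
By Eq.~(\ref{eq:gap1}), the part of $\psi'$ on $j>n/6$ has norm at most $C_r/n$. Since $W$ is close to $I$, at least half of the norm of $\psi$ is carried by $j\le n/6$.

\emph{The residue.} Since $K$ is symmetric, $\adj K=b\,\psi\psi^t$ at $y_l'$ for some number $b$. Then $\partial_y\det K=b\,\psi^t(\partial_yK)\psi$, and $\|\partial_yK\|\le C$. The minimum modulus principle for $\det K/(y-y_l')$, together with Eq.~(\ref{eq:3n}), gives $|b|\ge c^n$.

Put $\tilde\Lambda=\E\ln(1+a\mu)-v^tK^{-1}v$. Since $\tau=0$ on $[0,1/2]$, Eq.~(\ref{eq:path}) gives $\tilde\Lambda=\Lambda+O(\beta^n)$. The function
\[
\Xi(y)=\det K\,\det K^*\,(\tilde\Lambda+\tilde\Lambda^*-\Pi_n)
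\]
is holomorphic for $|y|\le r_0$ and vanishes to order $n$ at zero. By Eq.~(\ref{eq:hyp}) it is bounded by $C^n$, with $C$ independent of $r$. Hence $|\Xi(y_l')|\le(Cr)^n$. But $\Xi(y_l')=-b\,(v^t\psi)^2\det K^*$, so
\[
|v^t\psi|\le(Cr)^{n/2}.
\]

Finally, the row vector with entries $\psi_jq^{-j}e^{-\tau(j/n)}/w_j$, multiplied by $L$, gives $(-v^t\psi,0,\dots,0)$. Its Euclidean norm is at least $c^nr^{n/6}$, because $|w_j|\le e^n(2\zeta/r)^{n/6}$ for $j\le n/6$. The smallest singular value is thus at most $C^nr^{n/3}$, which is at most $e^{-n}$ for small $r$.
\end{proof}

\subsection{Completion of the proof of Theorem~\ref{t:all}}

Consider the sectors
\[
\mathcal S=\{y\in\mathcal A:|\arg y|<\tfrac\pi2-\delta_0\},\qquad
\mathcal S'=\{\tfrac34r\le|y|\le r,\ |\arg y|\le\tfrac\pi2-2\delta_0\}.
\]
If $r$ is small, then $\mathcal U\subset\mathcal S$, and Eq.~(\ref{eq:Gamma}) gives, for $y\in\mathcal S$ and $0<t\le1$,
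\begin{equation}
\Gamma(t):=\Gamma_1(ty)+\min(0,M_0(t))>0,\qquad \Gamma_2(ty)>\tfrac12\alpha_0t\re y .
\label{eq:pos}
\end{equation}

\emph{Step 1: an exponential gain on $\mathcal S'$.} For $\varphi=0$, Eqs.~(\ref{eq:M}) and (\ref{eq:pos}) show that $M=M_0+\Gamma_1>0$. Therefore $\mathcal M(y)=\int_0^1M^+dt$ is harmonic on $\mathcal S$. Let $\widetilde{\mathcal M}$ be a conjugate harmonic function, and put $f=Y_je^{-n(\mathcal M+i\widetilde{\mathcal M})}$ for any $j$. By Lemma~\ref{l:slow}(a), $|f|\le e^{o(n)}$ on compact subsets of $\mathcal S$. Together with Lemma~\ref{l:many}, it also gives $|f(y_l')|\le e^{-n/2}$.

Select $p=\lfloor\epsilon n\rfloor$ of the points $y_l'$, evenly spaced in the order of $l$. Since $t_*$ is Lipschitz, the $m$th and the $m'$th are at distance at least $c_r|m-m'|/p$, with $c_r$ independent of small $\epsilon$. The Lagrange polynomial interpolating $f$ at these points is then bounded on $\mathcal A$ by $C_r^pe^{-n/2}$. Fix $\epsilon$ so that this is at most $e^{-n/4}$.

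The difference between $f$ and this polynomial has $p$ zeros in $\mathcal U$. Divide it by the corresponding Blaschke product, on a simply connected and relatively compact subdomain of $\mathcal S$ that contains $\mathcal U\cup\mathcal S'$. The maximum principle shows that the difference is at most $e^{o(n)-c_rp}$ on $\mathcal S'$. Hence there is $\delta_1>0$ such that, for large $n$,
\begin{equation}
\max_j|Y_j|\le e^{n(\mathcal M-2\delta_1)}\qquad\text{on }\mathcal S'.
\label{eq:gain}
\end{equation}

\emph{Step 2: decay of the solution.} Let $y\in\mathcal S'\cap\mathcal G_n$. We have $u_j=Y_j/Y_0$ and $\mathcal M-\int M_0^+=\int\Gamma$. With Lemma~\ref{l:det} we obtain
\begin{equation}
|u_j|\le\exp\Big(n\int_0^1\Gamma\,dt-\delta_1n\Big),\qquad |u_j|\le2^je^{o(n)} .
\label{eq:two}
\end{equation}
The first bound comes from Eq.~(\ref{eq:gain}). The second comes from Lemma~\ref{l:slow}(a) with $\varphi'=\ln2$, for which $M=M_0$.

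By Eq.~(\ref{eq:pos}) there is $t_1\in(0,1/4)$, independent of $y\in\mathcal S'$, for which we can choose $\varphi$ with
\[
\varphi'(t)=-\tfrac12\alpha_0t\re y\ \ (t\le t_1),\qquad
-\Gamma_2(ty)<\varphi'(t)<\Gamma(t)\ \ (0<t<1),\qquad
\varphi(1)\ge\int_0^1\Gamma\,dt-\delta_1 .
\]
For this weight the circle passes between the two zeros, and $M>0$ by Eq.~(\ref{eq:M}). By Lemma~\ref{l:slow}(b), the maximum of $e^{-n\varphi(j/n)}|u_j|$ lies within $\delta n$ of an end of $[0,n]$. There it is at most $e^{C\delta n+o(n)}$, by Eq.~(\ref{eq:two}). As $\delta$ is arbitrary,
\begin{equation}
\ln|u_j|\le-\frac{\alpha_0j^2}{4n}\re y+o(n)\qquad(j\le t_1n).
\label{eq:decay}
\end{equation}

\emph{Step 3: passage to $F_j$.} Given a large $j$, take $n=\lceil j/t_1\rceil$. Since $\tau=0$ on $[0,1/2]$, the first $2j$ equations of $Kx=v$ read
\[
K_{2j}(x_1,\dots,x_{2j})^t=v+\sum_{l>2j}D_{\cdot\,l}\,x_l .
\]
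The second bound in Eq.~(\ref{eq:two}) gives $|x_l|\le e^{o(n)}(2l|\beta|/\zeta)^l$, and the last factor decreases for $l\le n$. The sum therefore has norm at most $e^{o(n)}(4j|\beta|/\zeta)^{2j}$. Multiply the equations by $w_j\adj K_{2j}$, whose norm is at most $(C/|j\beta|)^j$. We get
\[
|F_j(\beta)|\le|u_j|\,|\det K_{2j}|+e^{o(n)}(Cr)^j .
\]
By Eqs.~(\ref{eq:crude}) and (\ref{eq:decay}), and since $|F_j|$ is even,
\[
j^{-1}\ln|F_j(y/n)|\le-\tfrac14\alpha_0t_1|\re y|+Ct_1^2r^2+o(1)
\]
whenever $y$ or $-y$ belongs to $\mathcal S'\cap\mathcal G_n$.

\emph{Step 4: the contradiction.} These points fill the annulus $\frac34r\le|y|\le r$ except for a proportion $C\delta_0+o(1)$. On the remainder, Eq.~(\ref{eq:crude}) gives the bound $Ct_1r+o(1)$. The function $\ln|F_j(y/n)|$ is subharmonic on $|y|\le r$, so its value at zero is at most its mean over the annulus. Thus
\[
\limsup_{j\to\infty}j^{-1}\ln|F_j(0)|\le t_1r\,(-c+C\delta_0+Cr),
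\]
where $c$ and $C$ do not depend on $\delta_0$, $r$ or $t_1$. For small $\delta_0$ and $r$ the right side is negative. This contradicts Lemma~\ref{l:zero}, so Eq.~(\ref{eq:hyp}) is false.\qed

\section{Application to the Anderson model with random on-site energies}
\label{sec:and}

Consider the equation
\[
\psi_{n+1}+\psi_{n-1}+\sigma\xi_n\psi_n=E\psi_n,\qquad E=2\cos\pi\theta,\quad0<\theta<1 .
\]
Its transfer matrix is $A_0+\sigma\xi B$ with
\[
A_0=\begin{pmatrix}E&-1\\1&0\end{pmatrix},\qquad BA_0^{-1}=\begin{pmatrix}0&-1\\0&0\end{pmatrix}.
\]
Passing to the eigenvectors $(e^{\mp i\pi\theta},1)^t$ and adjusting their phase gives Eq.~(\ref{eq:model}) with $a=-i$, $\alpha=2$ and $\beta=\sigma/(2\sin\pi\theta)$. The series $\Lambda$ is then the expansion of Derrida and Gardner~\cite{dg}. From Eq.~(\ref{eq:path}), it begins
\[
\Lambda=\frac{\beta^2}2+\frac{i\,\E\xi^3}{3}\beta^3+\frac{3-\E\xi^4-i(2\cot\pi\theta+\cot2\pi\theta)}{4}\beta^4+\cdots,
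\]
and the first term is the formula of Thouless. The inverse localization length has the expansion $\re\Lambda$. The integrated density of states is given by the rotation number~\cite{pf} and has the expansion $1-\theta+\pi^{-1}\im\Lambda$.

\begin{corollary}
(a) For symmetric Bernoulli or symmetric box disorder, both expansions diverge at every energy $2\cos\pi\theta$ with $\theta$ irrational, and so do their Borel transforms. Neither quantity is analytic in $\sigma$ at $\sigma=0$ at such an energy.

(b) For any bounded disorder with mean $0$ and variance $1$, and almost every $E\in(-2,2)$, the infimum of the $s$ for which the coefficients are $O((n!)^s)$ is $3/2$ for both expansions. For each $\epsilon>0$ and small $\sigma$, a suitable truncation has error at most $\exp(-|\sigma|^{-2/3+\epsilon})$.
\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{t:all}, and the first claim of (b) is Theorem~\ref{t:ae}. For the last claim, recall that $\rho_n=n^{-3/2+o(1)}$ for almost every $\theta$, and apply Proposition~\ref{p:asym} with $n=\lceil|\sigma|^{-2/3+\epsilon}\rceil$.
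\end{proof}

\section{Discussion}
\label{sec:dis}

The invariant polynomial scheme needs no modification at an irrational rotation. With bounded, centered scalar noise it gives a valid asymptotic series, which for almost every angle is accurate up to a stretched exponential. The dominant eigenvalue assumed in Ref.~\cite{bll} cannot, however, be dropped if one wants convergence. Under the assumptions of Theorem~\ref{t:all}, no arithmetic condition on the irrational angle restores convergence or Borel summability.

The exponent $3/2$ has a simple reading. The $k$th harmonic of the phase is damped at a rate of order $\beta^2k^2$. At the best rational approximations of a typical angle it is detuned by only about $1/k$. The two effects balance at complex $\beta$ of size $k^{-3/2}$, and this harmonic enters the series at order $2k$.

Several questions remain. Rational angles require degenerate perturbation theory and are not covered here. We have not treated unbounded noise or matrices larger than $2\times2$. The Gaussian case needs a different argument, since its characteristic function has no zeros. We expect Theorem~\ref{t:all} to hold for every bounded, centered distribution, but the proof uses both the symmetry of $\xi$ and the fact that only two zeros of $\chi$ compete. Finally, we do not know whether a summation method stronger than Borel's can recover the growth rate from the series.

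\end{document}
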